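# When Does Fixed Share Overtake Exponential Weights? The Exact Delay of Score-Based Change Point Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markovich and Puchkin detect a change point by running exponential weights and fixed share on quadratic losses and stopping when fixed share is far enough ahead. We find the order of this lead before the change and the detection delay after it. The results cover every fixed learning rate $\eta$ and, apart from one boundary case, every polynomially small shifting parameter $\alpha$. They depend on the constant $\eta_*$ of the central condition. For $\alpha=1/T$, the delay is asymptotically optimal if $\eta_*/2\le\eta<\eta_*$. Below this window it is longer by the factor $\eta_*/(2\eta)$, and for $\eta>\eta_*$ it is a power of $T$. A rule that uses only the loss difference of the last round is optimal for every learning rate once $\alpha$ is small enough. We also show that the price of sharing on i.i.d. data has order $T\alpha^{\min\{2,\eta_*/\eta\}}$ whenever this is polynomially large, in place of the $T\alpha$ of worst-case bounds.

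## 1 Introduction

Consider independent observations $X_1,\dots,X_T$ whose law switches from $\mathsf p$ to $\mathsf q$ after an unknown round $\tau^*$. One wants to raise an alarm soon after $\tau^*$ and not before it. For known densities, the procedure of Page (1954) is asymptotically optimal (Lorden, 1971; Lai, 1998). Wu et al. (2023) replaced its log-likelihoods by the score matching losses (Hyvärinen, 2005) of two known unnormalized models. An unknown post-change law can be learned online, by mirror descent (Cao et al., 2018) or by fixed share over several window lengths (Halme et al., 2026).

Markovich and Puchkin (2024), cited below as MP, use no reference model. They run two forecasters on the same quadratic losses. One is exponential weighting over $\mathbb R^d$. The other is a version of fixed share (Herbster and Warmuth, 1998), whose recursion is closely related to Bayesian online change point detection (Adams and MacKay, 2007; Altamirano et al., 2023). The test statistic $\widehat S_t$ is the difference of the two cumulative losses. Comparing a stable learner with a reactive one is also an established method for concept drift (Bach and Maloof, 2008).

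MP bound $\widehat S_t$ before the change by a power of $\log T$, and give a lower bound after the change. They observe that the first bound is pessimistic. Indeed, the calibrated threshold is reported as $0.0$ in three of their four synthetic experiments. This raises a question that, to our knowledge, has not been studied: *how large is the lead really, and for which parameters is the comparison an optimal detector?*

The idea behind our answer is as follows. On stationary data the two forecasts usually differ by about $\alpha$, which gives $\widehat S_t$ fluctuations of size $\alpha\sqrt T$. Occasionally the data imitate a change, and the largest resulting burst has size $\alpha T^{\eta/\eta_*}$. A real change makes the difference of the forecasts grow exponentially, and it is detected when it exceeds both scales. If either scale is large, fixed share builds up a deficit, which it must repay first.

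**Contribution.**

- We find the order of the pre-change statistic, with matching upper and lower bounds. For $\alpha=1/T$ and $\eta\le\eta_*/2$ it is $T^{-1/2+o(1)}$.
- We find the delay of the detector, including the leading constant in the logarithmic regime, and identify the parameters for which it is optimal.
- We give a modified stopping rule that is optimal for every learning rate.

**Paper structure.** Section 2 treats stationary data and Section 3 treats detection. Appendix A states the main ingredients of the proofs. Appendices B and C derive the results from them, and Appendix D proves the ingredients.

**Notation.** We write $L=\log T$ and let $T\to\infty$. The laws and all parameters except $\alpha$ are fixed. Positive constants $C,c$ may change from line to line and do not depend on $T$ or on the round. Inequalities are meant for large $T$. An interval of rounds is written $J=s{:}t$, and a subscript $J$ on $A,b,\ell,\xi,f$ denotes a sum over $J$. The observations generate the filtration $(\mathcal F_t)$.

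Under $\mathbb P$ there is no change, and under $\mathbb P_\tau$ we have $\tau^*=\tau$. Let $\mathcal T=\{\tau:T/L\le\tau\le T-T/L\}$. "With high probability" (w.h.p.) means with probability tending to one, uniformly in $\tau\in\mathcal T$. Finally, $Y\doteq y$ means that $T^{-\varepsilon}y\le Y\le T^{\varepsilon}y$ w.h.p. for every $\varepsilon>0$.

## 2 Online Learning with Quadratic Loss

The losses are
$$\ell_t(\theta)=\tfrac12\theta^\top A_t\theta-b_t^\top\theta,\qquad A_t=A(X_t)\succeq\gamma I_d,\quad b_t=b(X_t),\quad\gamma>0.$$
In MP, $A=\nabla\Psi\nabla\Psi^\top+\gamma I_d$, and $-b$ is the componentwise Laplacian of a feature map $\Psi$. We do not need this special form.

### 2.1 The Two Forecasters

Let $\pi=\mathcal N(0,\lambda^{-1}I_d)$ and put
$$Z_J=\int e^{-\eta\ell_J(\theta)}\,\pi(\mathrm d\theta),\qquad\widehat\theta_J=\Big(A_J+\frac\lambda\eta I_d\Big)^{-1}b_J.$$
Both forecasters predict $0$ in the first round. Afterwards,
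$$\theta^{EW}_{t+1}=\widehat\theta_{1:t},\qquad\theta^{FS}_{t+1}=(1-\alpha)\sum_{s=1}^tp_t(s)\,\widehat\theta_{s:t},\tag{1}$$
where
$$p_t(s)=\frac{\omega_sZ_{s:t}}{\sum_{i\le t}\omega_iZ_{i:t}},\qquad\omega_1=1,\qquad\omega_s=\frac{\alpha}{1-\alpha}\sum_{i<s}\omega_iZ_{i:s-1}.\tag{2}$$
These are Lemmas 2.1 and 2.2 of MP, with a common power of $1-\alpha$ cancelled. Define
$$w_t=\theta_t^{FS}-\theta_t^{EW},\qquad\Delta_t=\ell_t(\theta_t^{EW})-\ell_t(\theta_t^{FS}),\qquad\widehat S_t=\sum_{j\le t}\Delta_j.$$
Multiplying the recursion in (2) by $Z_{s:t}$ gives the identity on which our analysis rests:
$$p_t(s)=\frac{\alpha}{1-\alpha}\sum_{i<s}p_t(i)K_t(i,s),\qquad K_t(i,s)=\frac{Z_{i:s-1}Z_{s:t}}{Z_{i:t}},\qquad2\le s\le t.\tag{3}$$
The same probability vector appears on both sides, so we never have to estimate the normalizing sum in (2).

### 2.2 The Critical Learning Rate

Call a law *admissible* if $\|A\|+\|b\|$ is sub-exponential under it. In fixed dimension this is Assumption 3.2 of MP. Let $\theta^\star$ minimize $\mathbb E_{\mathsf p}\ell_1$, and set
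$$\xi_t=b_t-A_t\theta^\star,\qquad f_t(u)=\ell_t(\theta^\star)-\ell_t(\theta^\star+u)=\xi_t^\top u-\tfrac12u^\top A_tu.$$
Then $\mathbb E_{\mathsf p}\xi_1=0$. The best constant in the central condition (van Erven et al., 2015) is
$$\eta_*=\sup\big\{x\ge0:\ \mathbb E_{\mathsf p}e^{xf_1(u)}\le1\text{ for all }u\in\mathbb R^d\big\}.\tag{4}$$
A finite supremum is attained, by Fatou's lemma. Wu et al. (2023) use the same inequality for a single known alternative. We measure the size of the change by
$$D=D(\mathsf q)=\max_u\mathbb E_{\mathsf q}f_1(u),$$
the excess risk of the old best expert under the new law.

**Assumption 2.1.** The laws $\mathsf p,\mathsf q$ are admissible, $D>0$, $0<\eta_*<\infty$, and $\log(1/\alpha)/L\to a\in(0,\infty]$.

**Lemma 2.2.** *Let $\mathsf p$ be admissible.*

*(i) If $\|b_1\|$ is sub-Gaussian and $\xi_1$ is not almost surely zero, then $0<\eta_*<\infty$.*

*(ii) If $\eta_*<\infty$, then $\eta_*=\inf\mathrm{KL}(\mathsf q\|\mathsf p)/D(\mathsf q)$, where the infimum is over admissible $\mathsf q$ with $D(\mathsf q)>0$.*

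The experiments of MP use the features $(x_i,x_i^2)$, for which $b$ is constant. Part (i) then applies to every sub-Gaussian density. From now on we grant Assumption 2.1 and write
$$\rho=\eta/\eta_*,\qquad r=\max\{\rho,1/2\},\qquad V=\min\{\alpha^2T^{2r},\,T\alpha^{1/r}\}.\tag{5}$$

### 2.3 The Price of Sharing

**Theorem 2.3.** *The following hold under $\mathbb P$.*

*(i) $\sum_{t\le T}\|w_t\|^2\doteq V$.*

*(ii) If $a>r$, then $\max_{t\le T}|\widehat S_t|\doteq\alpha T^r$.*

*(iii) If $a<r$, then $-\widehat S_t\doteq T\alpha^{1/r}$ simultaneously for $cT\le t\le T$, for every fixed $c\in(0,1]$.*

*(iv) If $a>\rho$, then $\max_{t\le T}\Delta_t\doteq\alpha T^\rho$.*

In case (ii) the statistic tends to zero at least polynomially fast, which is consistent with the vanishing thresholds of MP.

Part (iii) gives the excess loss of fixed share over exponential weights. The regret bounds of Herbster and Warmuth (1998) and of MP charge about $T\alpha/\eta$ for sharing. On i.i.d. data the true exponent of $\alpha$ is $\min\{2,\eta_*/\eta\}$. In particular, if $\eta\le\eta_*/2$, sharing costs $o(1)$ already at $\alpha=T^{-1/2-\varepsilon}$.

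## 3 Application to Change Point Detection

Let $\overline{\mathbb P}$ be the law under which $\tau^*$ is uniform on $\{1,\dots,T\}$. Our benchmark follows from Lemma 2.2 and the change of measure argument of Lai (1998).

**Proposition 3.1.** *For every $\varepsilon\in(0,1)$ there is an admissible $\mathsf q$ with $D>0$ such that all stopping times $N=N_T$, even those depending on $\mathsf p$ and $\mathsf q$, satisfy*
$$\overline{\mathbb P}\Big(0<N-\tau^*\le\frac{(1-\varepsilon)\log T}{\eta_*D}\Big)\to0.$$

We therefore call a detector *optimal* if its delay is $(1+o(1))\log T/(\eta_*D)$ for every $\mathsf q$. In general this is a worst-case notion. For $A=I_d$ and $b=X\sim\mathcal N(\mu,\sigma^2I_d)$, however, $\eta_*=\sigma^{-2}$ and $\eta_*D=\mathrm{KL}(\mathsf q\|\mathsf p)$ for every mean shift. The bound then holds for each shift separately.

Fix a false alarm level $\delta\in(0,1)$. Algorithm 3.1 of MP, with a calibrated threshold, stops at
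$$\widehat\tau=\min\{t\le T:\widehat S_t>\mathfrak z\},\qquad\mathfrak z=\min\Big\{z:\mathbb P\big(\max_{t\le T}\widehat S_t>z\big)\le\delta\Big\},\tag{6}$$
where $\min\varnothing=\infty$. Note that $\mathfrak z\ge0$, because $\widehat S_1=0$.

**Theorem 3.2.** *Under $\overline{\mathbb P}(\,\cdot\mid\widehat\tau>\tau^*)$, the following limits hold in probability:*
$$\frac{\widehat\tau-\tau^*}{\log T}\to\frac1{\min\{\eta_*,2\eta\}\,D}\quad\text{if }a>r,\qquad\qquad\frac{\log(\widehat\tau-\tau^*)}{\log T}\to1-\frac ar\quad\text{if }a\le r.$$
*No other threshold with false alarm probability at most $\delta$ improves these limits.*

Thus, away from the line $a=r$, the detector is optimal if and only if
$$\eta_*/2\le\eta<a\,\eta_*.$$
For $\alpha=1/T$, the choice made in Theorem 3.4 of MP, the results read as follows.

| Learning rate | Pre-change statistic | Delay |
|---|---|---|
| $\eta<\eta_*/2$ | size $T^{-1/2+o(1)}$ | $(1+o(1))\log T/(2\eta D)$ |
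| $\eta_*/2\le\eta<\eta_*$ | size $T^{\eta/\eta_*-1+o(1)}$ | $(1+o(1))\log T/(\eta_*D)$ |
| $\eta>\eta_*$ | falls to $-T^{1-\eta_*/\eta+o(1)}$ | $T^{1-\eta_*/\eta+o(1)}$ |

In the first row, the extra delay comes from noise accumulated in the sum $\widehat S_t$. The forecasts already store the evidence for a change, so the summation can be dropped.

> **Algorithm 3.3 (Last-round comparison).**
>
> **Input:** $\eta,\lambda,\alpha$, and the smallest $\mathfrak z'$ with $\mathbb P(\max_{t\le T}\Delta_t>\mathfrak z')\le\delta$.
>
> **For** $t=1,\dots,T$:
> 1. Form the two forecasts (1) and observe $X_t$.
> 2. If $\Delta_t>\mathfrak z'$, stop and return $\widetilde\tau=t$.

**Theorem 3.4.** *If $a>\rho$, then $(\widetilde\tau-\tau^*)/\log T\to1/(\eta_*D)$ in probability under $\overline{\mathbb P}(\,\cdot\mid\widetilde\tau>\tau^*)$.*

With $a=\infty$, for instance $\alpha=T^{-\log\log T}$, this rule is optimal for every $\eta>0$. Only its threshold depends on $\mathsf p$, and it can be simulated from pre-change data as in MP.

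Our results are asymptotic and concern a fixed learning rate, as used in the experiments of MP. The bounds of MP are non-asymptotic and require a learning rate that decreases with the horizon. On the line $a=r$ we obtain only that the delay of (6) is $T^{o(1)}$.

## A Proof Insights and Preliminaries

Put $Q_t=\sum_{j\le t}\|w_j\|^2$ and $\kappa_0=(a\wedge r)(1-\frac1{2r})$. By (5),
$$\sqrt{V/T}=\alpha T^{\kappa_0+o(1)},\qquad0\le\kappa_0<a\wedge\rho.\tag{7}$$
Moreover, $V=(\alpha T^r)^2\le1$ if $a>r$, and $V=T^{1-a/r+o(1)}$ if $a\le r$.

The next three propositions describe the forecasters before the change, just after it, and long after it. They are proved in Appendix D.

**Proposition A.1.** *Let $\varepsilon>0$ and let $\chi_t\in[-1,1]$ be predictable. Under $\mathbb P$, w.h.p.,*
$$\gamma Q_T\le\sum_{t\le T}w_t^\top A_tw_t\le T^\varepsilon V,\qquad\max_{t\le T}|\Delta_t|\le\alpha T^{\rho+\varepsilon},$$
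$$\max_{t\le T}\Big|\sum_{j\le t}\chi_j\big(\Delta_j+\tfrac12w_j^\top A_jw_j\big)\Big|\le T^\varepsilon\sqrt V.$$

**Proposition A.2.** *Let $\kappa\in(\kappa_0,a)$ and $m=\lfloor\kappa L/(\eta D)\rfloor$. Under $\mathbb P_\tau$, the maxima of $\widehat S_t-\widehat S_\tau$, of $\Delta_t$, and of $\|w_t\|$ over $\tau<t\le\tau+m$ are all $\doteq\alpha T^\kappa$.*

**Proposition A.3.** *Let $a<\infty$ and $n=\lfloor T^\nu\rfloor$ with $\nu\in(0,1)$. Under $\mathbb P_\tau$, w.h.p., $\max_{t\le T}|\Delta_t|\le L^C$ and $\widehat S_{\tau+n}-\widehat S_\tau\ge nD/2$.*

We derive the pre-change lower bounds from Proposition A.2, using the fact that stationary data contain stretches that look like a change. This is the rare stretch strategy known from polymer models (Bodineau and Giacomin, 2004).

**Lemma A.4.** *Let $\mathrm{KL}=\mathrm{KL}(\mathsf q\|\mathsf p)<\infty$, $m=\lfloor cL\rfloor$, and $\nu<1-c\,\mathrm{KL}$. If $B_\tau\in\mathcal F_{\tau+m}$ and $\sum_{\tau\in\mathcal T}\mathbb P(B_\tau)\le T^\nu$, then $T^{-1}\sum_{\tau\in\mathcal T}\mathbb P_\tau(B_\tau)\to0$.*

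*Proof.* Choose $x$ with $c\,\mathrm{KL}<x<1-\nu$. By the law of large numbers, the likelihood ratio of the $m$ post-change observations is at most $T^x$ w.h.p. under $\mathbb P_\tau$. Hence $\mathbb P_\tau(B_\tau)\le T^x\mathbb P(B_\tau)+o(1)$. Sum over $\tau$. ∎

Let $F_\tau(\kappa)$ be the event that the maxima of $\widehat S_t-\widehat S_\tau$, $\Delta_t$, and $\|w_t\|$ over $\tau<t\le\tau+L^2$ all exceed $\alpha T^\kappa$.

**Lemma A.5.** *Let $\kappa\in(\kappa_0,a\wedge\rho)$ and $\nu<1-\kappa/\rho$. Suppose that events $E_\tau\in\mathcal F_\tau$ and random variables $z_t\ge0$ have two properties:*

- *on $E_\tau$ we have $\sum_{t\le\tau}z_t\le T^\nu$;*
- *on $E_\tau\cap F_\tau(\kappa)$ we have $z_t\ge1$ for some $t\in(\tau,\tau+L^2]$.*

*Then $T^{-1}\sum_{\tau\in\mathcal T}\mathbb P(E_\tau)\to0$.*

*Proof.* Count the $\tau\in\mathcal T$ for which $E_\tau\cap F_\tau(\kappa)$ occurs, and let $\tau'$ be the last one. Each counted $\tau\le\tau'-L^2$ is followed within $L^2$ rounds by some $t\le\tau'$ with $z_t\ge1$. There are at most $T^\nu$ such $t$. So the count is at most $L^2(2+T^\nu)\le T^{\nu'}$ for some $\nu'<1-\kappa/\rho$.

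By Lemma 2.2(ii), we can choose $\kappa'\in(\kappa,a)$ and an auxiliary law $\mathsf q$ such that $c=\kappa'/(\eta D)$ satisfies $\nu'<1-c\,\mathrm{KL}$. Define $F'_\tau\subset F_\tau(\kappa)$ by restricting the maxima to $t\le\tau+\lfloor cL\rfloor$. Proposition A.2 gives $\mathbb P_\tau(E_\tau\cap F'_\tau)=\mathbb P(E_\tau)-o(1)$. Apply Lemma A.4 with $B_\tau=E_\tau\cap F'_\tau$. ∎

The last ingredient says that the statistic does not linger just below a threshold.

**Lemma A.6.** *Let $a>r$ and $\varepsilon\in(0,1/4)$, and let $\mathfrak z=\mathfrak z_T$ be any real sequence. Put $l=\alpha T^{r-\varepsilon}$ and*
$$E_\tau=\Big\{\max_{t\le\tau}\widehat S_t\le\mathfrak z,\ \ \widehat S_\tau\ge\mathfrak z-l\Big\}.$$
*Then $T^{-1}\sum_{\tau\in\mathcal T}\mathbb P(E_\tau)\to0$.*

*Proof.* If $\rho\ge1/2$, apply Lemma A.5 with $\kappa=\rho-\varepsilon$, $\nu=0$, and $z_t=\mathbb 1\{\widehat S_t>\mathfrak z\}$.

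If $\rho<1/2$, we use a discrete form of Tanaka's formula. Take $\phi$ with $\phi''=\mathbb 1_{[\mathfrak z-3l,\,\mathfrak z+2l]}$ and $0\le\phi'\le5l$. The remainders
$$\beta_t=\phi(\widehat S_t)-\phi(\widehat S_{t-1})-\phi'(\widehat S_{t-1})\Delta_t$$
are nonnegative. With $\chi_t=\phi'(\widehat S_{t-1})/(5l)$, Proposition A.1 shows that w.h.p.
$$\sum_{t\le T}\beta_t\le5l\Big(|\widehat S_T|+\Big|\sum_{t\le T}\chi_t\Delta_t\Big|\Big)\le\alpha^2T^{1-\varepsilon/2}.$$
It therefore suffices to treat $E_\tau'=E_\tau\cap\{\sum_{t\le\tau}\beta_t\le\alpha^2T^{1-\varepsilon/2}\}$.

Let $0<\kappa<\rho\varepsilon/2$ and $h=\alpha T^\kappa\le l$. On $E_\tau'\cap F_\tau(\kappa)$, let $t\in(\tau,\tau+L^2]$ be the first round with $|\Delta_t|\ge h/L^2$. Then $\widehat S_{t-1}\in[\mathfrak z-2l,\mathfrak z+l]$, so $\beta_t\ge h^2/(2L^4)$. Apply Lemma A.5 with $z_t=2L^4\beta_t/h^2$ and $\nu=1-\varepsilon/2$. ∎

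## B Proofs of the Results from Section 2

### B.1 Proof of Lemma 2.2

(i) We have $f_1(u)\le Y-\gamma\|\theta^\star+u\|^2/4$, where $Y=|\ell_1(\theta^\star)|+\|b_1\|^2/\gamma$ is sub-exponential. For small $x$, $\mathbb Ee^{xY}\le e^{Cx}$. Thus the inequality in (4) holds for small $x$ and all $u$ outside a fixed ball. Inside that ball, $|f_1(u)|\le C\|u\|(\|\xi_1\|+\|A_1\|)$. Using $e^z\le1+z+z^2e^{|z|}$, we get
$$\mathbb Ee^{xf_1(u)}\le1-x\gamma\|u\|^2/2+Cx^2\|u\|^2\le1$$
for small $x$. So $\eta_*>0$.

If $\xi_1\ne0$, the set $\{u:f_1(u)>0\}$ is open and nonempty. Hence $\mathbb P(f_1(u)>0)>0$ for some rational $u$, which gives $\eta_*<\infty$.

(ii) The Gibbs variational inequality gives $\mathrm{KL}(\mathsf q\|\mathsf p)\ge\eta_*\mathbb E_{\mathsf q}f_1(u)$ for all $u$.

Conversely, let $x>\eta_*$. By monotone convergence, there are $u$ and $k$ such that $Y=\min\{xf_1(u),k\}$ satisfies $\mathbb E_{\mathsf p}e^Y>1$. The law $\mathrm d\mathsf q=e^Y\mathrm d\mathsf p/\mathbb E_{\mathsf p}e^Y$ is admissible, since its density is bounded. It satisfies $0\le\mathrm{KL}(\mathsf q\|\mathsf p)<\mathbb E_{\mathsf q}Y\le xD(\mathsf q)$. ∎

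### B.2 Proof of Theorem 2.3

All upper bounds follow from Proposition A.1. We prove the lower bounds.

**Step 1: parts (i) and (iii).** Let $E_\tau=\{Q_\tau\le T^{-\varepsilon}V\}$ and $z_t=\|w_t\|^2/(\alpha T^\kappa)^2$. By (7), on $E_\tau$ we have $\sum_{t\le\tau}z_t\le T^{1+2\kappa_0-2\kappa-\varepsilon+o(1)}$. So Lemma A.5 applies provided that
$$2\kappa_0-\kappa(2-1/\rho)<\varepsilon.$$
The left side tends to zero as $\kappa\downarrow0$ if $\rho\le1/2$, and as $\kappa\uparrow a\wedge\rho$ if $\rho>1/2$. Hence a suitable $\kappa$ exists.

The events $E_\tau$ decrease in $\tau$, so $Q_{\lceil cT\rceil}>T^{-\varepsilon}V$ w.h.p. This proves (i). Part (iii) follows from $-\widehat S_t\ge\gamma Q_t/2-T^\varepsilon\sqrt V$, since $V$ is then polynomially large.

**Step 2: part (ii).** Take $\mathfrak z=l/2$ in Lemma A.6. The event $\{\max_{t\le T}|\widehat S_t|\le l/2\}$ is contained in every $E_\tau$, so its probability tends to zero.

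**Step 3: part (iv).** For $\kappa\in(\kappa_0,\rho)$, apply Lemma A.5 with $\nu=0$, $z_t=\mathbb 1\{\Delta_t>\alpha T^\kappa\}$, and the decreasing events $E_\tau=\{z_1=\dots=z_\tau=0\}$. ∎

## C Proofs of the Results from Section 3

We may assume $\tau^*=\tau\in\mathcal T$, since $|\mathcal T|/T\to1$. The conditioning events in Theorems 3.2 and 3.4 have probability at least $1-\delta$, so unconditional estimates suffice.

### C.1 Proof of Proposition 3.1

By Lemma 2.2(ii), choose $\mathsf q$ such that $c=(1-\varepsilon)/(\eta_*D)$ satisfies $c\,\mathrm{KL}<1$. Let $m=\lfloor cL\rfloor$ and $B_\tau=\{\tau<N\le\tau+m\}$. Then $\sum_\tau\mathbb P(B_\tau)\le m$, and Lemma A.4 applies. ∎

### C.2 Proof of Theorem 3.2

Let $\varepsilon>0$ be small.

**Step 1: the case $a>r$.** By Theorem 2.3(ii), $\mathfrak z-\widehat S_\tau\le\alpha T^{r+\varepsilon}$ w.h.p. Proposition A.2 with $\kappa=r+2\varepsilon$ gives $\widehat\tau\le\tau+(r+2\varepsilon)L/(\eta D)$ w.h.p.

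For the lower bound, take any threshold. By Lemma A.6, outside an event of vanishing $\overline{\mathbb P}$-probability, $\widehat\tau>\tau$ implies $\mathfrak z-\widehat S_\tau>\alpha T^{r-\varepsilon}$. By Proposition A.2 with $\kappa=r-2\varepsilon$, w.h.p. this gap is not closed within $(r-2\varepsilon)L/(\eta D)$ rounds. Finally, $\eta/r=\min\{\eta_*,2\eta\}$.

**Step 2: the case $a\le r$.** By Proposition A.1, $\mathfrak z-\widehat S_\tau\le T^{1-a/r+\varepsilon}$ w.h.p. Proposition A.3 with $\nu=1-a/r+2\varepsilon$ gives the upper bound.

The lower bound is trivial if $a=r$. If $a<r$ and $\tau\ge cT$, then $\widehat S_\tau\le-T^{1-a/r-\varepsilon}$ w.h.p. Every permitted threshold is nonnegative, and w.h.p. each round adds at most $L^C$. Since $c>0$ is arbitrary, the claim follows. ∎

### C.3 Proof of Theorem 3.4

Theorem 2.3(iv) gives $\mathfrak z'=\alpha T^{\rho+o(1)}$. Apply Proposition A.2 to $\max\Delta_t$ with $\kappa=\rho\pm\varepsilon$. For small $\varepsilon$, both values lie in $(\kappa_0,a)$. ∎

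## D Proofs of the Auxiliary Results

### D.1 Estimates on Intervals

Define
$$G_J=\max_uf_J(u),\qquad\Gamma_J=\max_u\Big\{f_J(u)-\frac\lambda{2\eta}\|\theta^\star+u\|^2\Big\}.$$
Then $G_J\ge0$ and $-C\le\Gamma_J\le G_J$. The two maxima are attained at
$$u_J=A_J^{-1}\xi_J,\qquad e_J=\widehat\theta_J-\theta^\star=\Big(A_J+\frac\lambda\eta I_d\Big)^{-1}\Big(\xi_J-\frac\lambda\eta\theta^\star\Big).$$
Gaussian integration gives
$$Z_J=e^{-\eta\ell_J(\theta^\star)+\eta\Gamma_J}\det\Big(I_d+\frac\eta\lambda A_J\Big)^{-1/2}.$$

For $i<s\le t$, write $I=i{:}s-1$, $J=s{:}t$, and $H_t(i,s)=\Gamma_I+\Gamma_J-\Gamma_{I\cup J}$. Substituting $u=0$, $e_I$, and $e_J$ in the definition of $\Gamma_{I\cup J}$ yields
$$H_t(i,s)\le\min\big\{G_I+G_J+C,\ \ G_J-f_J(e_I),\ \ G_I-f_I(e_J)\big\}.\tag{8}$$

Call an interval $J$ *$x$-regular* if
$$\|A_J-\mathbb EA_J\|+\|\xi_J-\mathbb E\xi_J\|\le x|J|^{1/2},$$
with expectations under the measure being considered. By Bernstein's inequality, for $x\ge1$ this fails with probability at most $Ce^{-cx}$. So the event $\mathcal G$ that all subintervals of $1{:}T$ are $L^2$-regular holds w.h.p., under both $\mathbb P$ and $\mathbb P_\tau$.

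On $\mathcal G$ we have $\gamma|J|I_d\preceq A_J\preceq CL^2|J|I_d$ and $\|e_J\|\le CL^2$. Bounding the determinants gives
$$(CL^2|J|)^{-d/2}e^{\eta H_t(i,s)}\le K_t(i,s)\le L^C(|I|\wedge|J|)^{-1/2}e^{\eta H_t(i,s)}.\tag{9}$$
From the definitions, $w_1=0$ and
$$w_{t+1}=-\alpha\widehat\theta_{1:t}+(1-\alpha)\sum_{s=2}^tp_t(s)(e_{s:t}-e_{1:t}),\tag{10}$$
$$\Delta_t=w_t^\top(\xi_t-A_te_{1:t-1})-\tfrac12w_t^\top A_tw_t.\tag{11}$$
In particular, on $\mathcal G$,
$$\|w_t\|\le CL^2,\qquad|\Delta_t|\le L^C\|w_t\|.\tag{12}$$

Call an interval *quiet* if it contains at most $L^2$ post-change rounds. On $\mathcal G$, every quiet interval $I$ satisfies
$$\|\xi_I\|\le CL^2|I|^{1/2},\qquad\|u_I\|+\|e_I\|\le CL^2|I|^{-1/2}.\tag{13}$$
For any quiet $I,J$ and $u\in\{u_I,e_I\}$, it follows that $|f_J(u)|\le CL^4(|J|/|I|)^{1/2}+CL^6|J|/|I|$. Therefore
$$|f_J(u_I)|\vee|f_J(e_I)|\le1\qquad\text{if }|I|\ge L^9|J|.\tag{14}$$

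### D.2 Proof of Proposition A.1

**Step 1: a scan statistic.** Let $M_t$ be the maximum of all $G_{s:t}$ with $s\le t$, and of all $G_I+G_J$ with $I=i{:}s-1$, $J=s{:}t$, and $L^{-9}\le|I|/|J|\le L^9$. We claim that
$$\mathbb E\big[e^{\eta_*M_t}\mathbb 1_{\mathcal G}\big]\le L^C.\tag{15}$$

Consider a pair $I,J$. A single interval is treated in the same way. Let $N$ be the power of two with $N\le|I|+|J|<2N$, and let $k=\lceil NL^{-20}\rceil$. Shrink $I$ and $J$ to their largest subintervals $I'$ and $J'$ of the form $(t-jk,t-j'k]$ with integers $j,j'$. Each removed piece has length less than $NL^{-20}$, while $|I|\wedge|J|\ge N/(2L^9)$. By (14), $G_I\le f_{I'}(u_I)+2$, and likewise for $J$.

By (13), $u_I$ and $u_J$ lie in the ball of radius $L^7N^{-1/2}$. On this ball, $f_{I'}$ and $f_{J'}$ are $CL^9N^{1/2}$-Lipschitz. Passing to a fixed $L^{-10}N^{-1/2}$-net of the ball, we obtain
$$G_I+G_J\le f_{I'}(u)+f_{J'}(u')+6,$$
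where $(I',J',u,u')$ belongs to a deterministic family of size at most $L^C$. Since $I'$ and $J'$ are disjoint, (4) gives $\mathbb E\exp\{\eta_*(f_{I'}(u)+f_{J'}(u'))\}\le1$. Summing over the family proves (15).

**Step 2: a pathwise bound.** Put
$$y_t=1\wedge\alpha e^{\eta M_t},\qquad R_t^2=\sum_{j\le t}\frac{y_j^2}{t-j+1}.$$
We show that on $\mathcal G$
$$\sum_{s=2}^t\frac{p_t(s)}{\sqrt{t-s+1}}\le L^CR_t.\tag{16}$$
Write $n=t-s+1$ and $n'=s-i$. By (8) and (14), $H_t(i,s)\le M_t+C$ if $n'\ge L^{-9}n$, and $H_t(i,s)\le M_{s-1}+1$ otherwise.

If $y_t=1$, then $R_t\ge1$ and (16) is trivial. Suppose $y_t<1$. Every $s$ with $y_{s-1}=1$ has $n^{-1/2}\le\sqrt2R_t$, so these $s$ contribute at most $\sqrt2R_t$ in total. For the remaining $s$, (9) gives
$$\frac{\alpha K_t(i,s)}{\sqrt n}\le L^C\Big(\frac{y_t}n+\frac{y_t}{n'}+\frac{y_{s-1}}{\sqrt{nn'}}\Big).$$
For fixed $i$, the sum of the right side over $s$ is at most $L^CR_t$, by the Cauchy–Schwarz inequality. Averaging over $i$ as in (3) proves (16). Note that we used only (3), the upper bound in (9), and the fact that the weights sum to at most one.

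Since $R_t\ge\alpha$, relations (10), (13), and (16) give $\|w_{t+1}\|\le L^CR_t$.

**Step 3: moments.** By (15) and the union bound, the event
$$\mathcal G'=\mathcal G\cap\Big\{\max_{t\le T}e^{\eta_*M_t}\le Te^{\sqrt L}\Big\}$$
holds w.h.p. On it, $R_t\le\alpha T^{\rho+o(1)}$ for all $t$. Together with (12), this bounds $\max|\Delta_t|$.

Since $1/r\le2$ and $\eta\le r\eta_*$, on $\mathcal G'$ we have both
$$y_t^2\le y_t^{1/r}\le\alpha^{1/r}e^{\eta_*M_t}\qquad\text{and}\qquad y_t^2\le\alpha^2(Te^{\sqrt L})^{2r-1}e^{\eta_*M_t}.$$
Hence $\mathbb E[R_t^2\mathbb 1_{\mathcal G'}]\le T^{o(1)}V/T$, uniformly in $t$. Markov's inequality gives $Q_T\le T^{o(1)}V$ w.h.p. This proves the first assertion, as $\|A_t\|\le CL^2$ on $\mathcal G$. It also gives, for each $\tau$,
$$R_\tau\le\alpha T^{\kappa_0+o(1)}\quad\text{w.h.p.}\tag{17}$$

**Step 4: the linear terms of (11).** The martingale $\sum_{j\le t}\chi_j\mathbb 1\{Q_j\le T^\varepsilon V\}w_j^\top\xi_j$ has variance at most $CT^\varepsilon V$. By Doob's inequality, its absolute value stays below $T^\varepsilon\sqrt V/2$ w.h.p. By Step 3, all the indicators equal one w.h.p. Finally, on $\mathcal G$,
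$$\sum_{t\ge2}|w_t^\top A_te_{1:t-1}|\le CL^4\sum_{t\ge2}\frac{\|w_t\|}{\sqrt{t-1}}\le L^C\sqrt{Q_T}.\qquad∎$$

### D.3 Proof of Proposition A.2

Let $g(u)=\mathbb E_{\mathsf q}f_1(u)$, let $v\ne0$ be its maximizer, and put $\overline A=\mathbb E_{\mathsf q}A_1$. Then $\mathbb E_{\mathsf q}\xi_1=\overline Av$ and $g(u)\le D-\gamma\|u-v\|^2/2$.

In Steps 1–3 we work on the following event, which holds w.h.p. under $\mathbb P_\tau$: $\mathcal G$ and (17) hold, and all subintervals of $\Omega=[\tau-L^{21},\tau+m]$ are $L^{1/20}$-regular. On it, $\|u_J\|+\|e_J\|\le CL^{1/20}$ for $J\subset\Omega$. For such $J$ and $\|u\|\le CL^{1/20}$,
$$\begin{aligned}f_J(u)&\le L^{2/3}-\gamma|J|\|u\|^2/4&&\text{if $J$ precedes the change},\\ \big|f_J(u)-|J|g(u)\big|&\le L^{2/3}&&\text{if $J$ follows the change}.\end{aligned}\tag{18}$$
The second line uses $|J|\le m\le CL$ and $\frac12+\frac3{20}<\frac23$.

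Let $t=\tau+n$ with $0\le n<m$. All subintervals of $1{:}t$ are quiet. Call a start $s$ *old* if $s\le\tau-L^{11}$, and *recent* otherwise.

**Step 1: old starts.** For old $s$,
$$f_{\tau+1:t}(e_{s:\tau})\le\Gamma_{s:t}-\Gamma_{s:\tau}\le f_{\tau+1:t}(e_{s:t}).$$
Both ends lie in $[-1,1]$ by (14). Hence $H_t(i,s)\le H_\tau(i,s)+2$, and $K_t(i,s)$ obeys the upper bound (9) with $t$ replaced by $\tau$. The proof of (16) then gives
$$\sum_{\text{old }s\ge2}p_t(s)(\tau-s+1)^{-1/2}\le L^CR_\tau.$$
By (13) and (17), the old starts and the first term of (10) contribute at most $\alpha T^{\kappa_0+o(1)}$ to $\|w_{t+1}\|$.

**Step 2: recent starts.** Let $s$ be recent. We claim that $H_t(i,s)\le G_{s:t}+CL^{2/3}$ for all $i<s$. If $|I|\ge L^9|J|$, this follows from (8) and (14). Otherwise $I\subset\Omega$, and there are two cases.

- If $s\le\tau+1$ or $g(e_I)\le0$, then $\Gamma_I\le f_I(e_I)\le2L^{2/3}$ by (18), while $\Gamma_{I\cup J}\ge-C$.
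- If $s>\tau+1$ and $g(e_I)>0$, then $f_J(e_I)\ge-L^{2/3}$, and (8) applies.

Next put $k=|s-\tau-1|$. For $s>\tau$, (18) gives $G_{s:t}\le(n-k)D+L^{2/3}$. For $s\le\tau$, it gives
$$G_{s:t}\le nD+2L^{2/3}-\frac\gamma4\min_u\big(k\|u\|^2+n\|u-v\|^2\big).$$
In both cases, (3) and (9) yield
$$p_t(s)\le\alpha\exp\big\{\eta Dn-c(k\wedge n)+CL^{2/3}\big\}.\tag{19}$$
Since $\kappa<a$, the recent starts have total weight at most $1/2$.

For old $i$ and $n\ge1$, Step 1 and (18) give
$$H_t(i,\tau+1)\ge\Gamma_{\tau+1:t}-1\ge f_{\tau+1:t}(v)-C\ge nD-CL^{2/3}.$$
Keeping only old $i$ in (3) and using the lower bound in (9), we obtain
$$p_t(\tau+1)\ge\alpha\exp\{\eta Dn-CL^{2/3}\}.\tag{20}$$

**Step 3: size and direction of $w$.** By Step 1 and (19),
$$\|w_{\tau+n+1}\|\le\alpha\big(T^{\kappa_0}+e^{\eta Dn}\big)T^{o(1)},\qquad0\le n<m.\tag{21}$$
With (12), this proves all three upper bounds.

Fix $\varepsilon\in(0,\kappa-\kappa_0)$, put $m_0=\lceil(\kappa-\varepsilon/2)L/(\eta D)\rceil$, and let $m_0\le n<m$. For starts with $k\le L^{3/4}$, regularity gives $A_{s:t}=n\overline A+o(L)$ and $\xi_{s:t}=n\overline Av+o(L)$. So $e_{s:t}=v+o(1)$, while $e_{1:t}=o(1)$ by (13). By Step 1, (19), and (20), all other terms of (10) have total norm $o(p_t(\tau+1))$. Therefore, uniformly in $m_0\le n<m$,
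$$\frac{w_{\tau+n+1}}{\|w_{\tau+n+1}\|}=\frac v{\|v\|}+o(1),\qquad\|w_{\tau+n+1}\|=\alpha e^{\eta Dn}T^{o(1)}=o(1).\tag{22}$$

**Step 4: the statistic rises.** The increments grow geometrically, so the law of large numbers does not determine the sign of their sum. We use a gambling argument instead. Let
$$Y_t=\alpha T^{\kappa-\varepsilon}-(\widehat S_t-\widehat S_\tau).$$
We show that w.h.p. $Y_t\le0$ for some $t\in(\tau,\tau+m]$. By (12) and $m\le CL$, this implies all three lower bounds.

Call a round $t\in(\tau+m_0,\tau+m]$ *live* if $Y_\tau,\dots,Y_{t-1}>0$, $w_t\ne0$, and
$$\big\|w_t/\|w_t\|-v/\|v\|\big\|+\|e_{1:t-1}\|+\|w_t\|\le c_1.$$
This event is predictable. If $c_1$ is small enough, (11) provides constants $\mu,\sigma>0$ such that in live rounds
$$\mathbb E[\Delta_t\mid\mathcal F_{t-1}]\ge\mu\|w_t\|,\qquad\mathbb E[\Delta_t^2\mid\mathcal F_{t-1}]\le\sigma^2\|w_t\|^2.$$
Let $\pi_t=\mathbb P_\tau(Y_t\le0\mid\mathcal F_{t-1})$. Since $(Y_t)_+=Y_{t-1}-\Delta_t+(\Delta_t-Y_{t-1})_+$, the Cauchy–Schwarz inequality gives, in live rounds,
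$$\mathbb E[(Y_t)_+\mid\mathcal F_{t-1}]\le Y_{t-1}-\|w_t\|(\mu-\sigma\sqrt{\pi_t}).\tag{23}$$
Call a live round *bold* if $\pi_t\ge\pi_0:=\mu^2/(4\sigma^2)$, and *timid* otherwise.

Fix an integer $j$ and split $(\tau+m_0,\tau+m]$ into $j$ phases of nearly equal length. Consider a phase that begins after round $t_0$. Let $\Sigma$ be the sum of $\|w_t\|$ over its initial run of timid rounds. Summing (23) gives $\mathbb E[\Sigma\mid\mathcal F_{t_0}]\le2(Y_{t_0})_+/\mu$. Hence $\Sigma\le L(Y_{t_0})_+$ w.h.p.

By (12) and (21), $Y_{t_0}\le\alpha e^{\eta D(t_0-\tau)}T^{o(1)}$. By (22), in the last round of the phase, $\|w_t\|$ exceeds this bound by a factor $T^{\varepsilon/(2j)-o(1)}$. So w.h.p. no phase consists of timid rounds only.

If $Y$ stays positive, then all these rounds are live by (22), and hence every phase contains a bold round. The probability that $Y$ stays positive through $j$ bold rounds is at most $(1-\pi_0)^j$. The failure probability is thus at most $(1-\pi_0)^j+o(1)$, and $j$ is arbitrary. ∎

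### D.4 Proof of Proposition A.3

The bound on $|\Delta_t|$ is (12). Let $v$ be as in Section D.3. Work on $\mathcal G$ and consider $t=\tau+j$ with $\sqrt n\le j<n$. Then $e_{1:t}=o(1)$, because $\tau\ge T/L$ and $n=o(T/L)$.

**Step 1: starts long before the change.** Let $i\le\tau-\sqrt j$, $I=i{:}\tau$, and $J=\tau+1{:}t$. Here $u_I=o(1)$ and $u_J=v+o(1)$, so $\Gamma_I+\Gamma_J\ge G_I+G_J-C$. Strong concavity gives $\Gamma_{I\cup J}\le G_I+G_J-c\sqrt j$. Thus $H_t(i,\tau+1)\ge c\sqrt j-C$. Since $p_t(\tau+1)\le1$ and $a<\infty$, relations (3) and (9) imply
$$\sum_{i\le\tau-\sqrt j}p_t(i)\le\exp(-T^{\nu/5}).\tag{24}$$

**Step 2: the other starts.** The quantities $H_t$ and $K_t$ do not change if $f_t$ and $\xi_t$ are centred at $\theta^\star+v$ instead of $\theta^\star$. An interval $I$ that starts after $\tau-\sqrt j$ and ends in $[t-L^{11}-1,t]$ contains at most $2|I|^{1/2}$ pre-change rounds. So (13) and (14) hold for such intervals with the new centre. In particular,
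$$\widehat\theta_{s:t}=\theta^\star+v+o(1)\qquad\text{for }\tau-\sqrt j<s\le t-L^{11}.$$

Call $t$ *good* if all subintervals of $[t-L^{21},t]$ are $L^{1/20}$-regular. Let $t$ be good and $s>t-L^{11}$. For $i>\tau-\sqrt j$, (8) and (14) with the new centre give $H_t(i,s)\le CL^{1/10}$. For the other $i$, (8) gives $H_t(i,s)\le L^C$, which is negligible against (24). By (3), the starts $s>t-L^{11}$ have total weight at most $\alpha T^{o(1)}$. Hence $w_{t+1}=v+o(1)$ for every good $t$.

**Step 3: summation.** After a good round, (11) gives
$$|\Delta_{t+1}-f_{t+1}(v)|\le o(1)\big(\|\xi_{t+1}\|+\|A_{t+1}\|\big).$$
The expected number of other rounds is at most $\sqrt n+1+nL^Ce^{-cL^{1/20}}$, and on $\mathcal G$ each contributes an error of at most $L^C$. By Markov's inequality and the law of large numbers,
$$\widehat S_{\tau+n}-\widehat S_\tau=f_{\tau+1:\tau+n}(v)+o(n)=n(D+o(1))\quad\text{w.h.p.}\qquad∎$$
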